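# The Exact Prediction Error of Residual-Constrained Total Variation in Scalar-on-Image Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhu (2017) estimate a coefficient image by minimizing total variation subject to a bound $\lambda$ on the residual norm. Their prediction bound contains an unspecified multiple of the noise level $\sigma$. We determine this multiple. We assume that the predictor has i.i.d. sub-Gaussian Haar scores scaled to variances of order $l^{-2q}$ with $q>0$, that the noise is independent and sub-Gaussian, that the number of pixels grows faster than the sample size $n$, and that the true image has total variation $o(n^{q+1/2})$. If the variances equal $l^{-2q}$ in coarse-to-fine raster order and $\lambda/(\sigma\sqrt n)\to\kappa\in[0,1]$, the root mean squared prediction error converges in probability to
$$\sigma\{(1+2q+q^2\kappa^2)^{1/2}-q\kappa\}.$$
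In particular, the interpolator of least total variation has limiting excess risk $2q\sigma^2$. For any other order of the wavelets and $\kappa<1$, the equation defining this limit holds on logarithmic average over sample sizes. For raster order, a fixed nonconstant image and noise of nonconstant magnitude, we also find the limit law at $\kappa=1$. It shows that no deterministic $\lambda$ gives an excess risk of smaller order than $n^{-1/2}$.

**Keywords:** Discrepancy principle; Excess risk; Haar wavelets; Tempered overfitting; Total variation; Universality

## 1 Introduction

This paper sets out to compute the prediction error of total variation (TV) minimization in the model
$$Y=\langle X,\beta_0\rangle+\varepsilon,\tag{1}$$
where $X$ and $\beta_0$ are $N\times N$ images and $\varepsilon$ has variance $\sigma^2$. Motivated by the prediction of clinical outcomes from brain images, Wang and Zhu (2017) studied the estimator
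$$\hat\beta\in\arg\min\|\beta\|_{TV}\quad\text{subject to}\quad\sum_{i=1}^n(Y_i-\langle X_i,\beta\rangle)^2\le\lambda^2.\tag{2}$$
They model spatial correlation by giving $X$ independent Haar coefficients with variances of order $l^{-2q}$, $q>1/2$. For $\lambda$ of order $\sqrt n$ and $n\gtrsim s^{2q+1}\log(N^2/s^{2q+1})$, their first theorem states that, with high probability,
$$\|\hat\beta-\beta_0\|_{X,2}\le C\left\{\sigma+(s\log N)^{-q-1/2}\|\nabla\beta_0-(\nabla\beta_0)_s\|_1\right\}.\tag{3}$$
Here $\|\beta\|_{X,2}^2=\mathbb E\langle X,\beta\rangle^2$, and $(\nabla\beta_0)_s$ keeps the $s$ largest entries of the gradient. The term $C\sigma$ does not decrease with $n$. We ask whether it is really present, what the constant is, and how much a better choice of $\lambda$ can achieve.

Exact answers of this kind are known for Hilbert norms. For eigenvalues $l^{-2q}$ with $q>1/2$, Mallinar et al. (2022) derived the limiting excess risk $(2q-1)\sigma^2$ of the interpolator of least $L_2$ norm, and called this behavior tempered overfitting. They used a spectral risk approximation; see Cheng and Montanari (2024) for rigorous versions of it. Wang, Sonthalia and Hu (2024) studied the corresponding trade-off between training and test error. These are the closest results to ours, and they rely on the explicit form of ridge regression.

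For other norms, Koehler et al. (2021), Barzilai and Shamir (2026) and Adamczak et al. (2026) give conditions under which interpolation is consistent. Wang, Donhauser and Yang (2022) find the risk of $\ell_1$ interpolation for isotropic designs. Gaussian comparison methods (Thrampoulidis et al. 2015; Celentano et al. 2023) express the risk of a convex estimator through an auxiliary denoising problem. For two-dimensional TV that problem couples all pixels and has no explicit solution. We know of no earlier closed form for the risk of (2).

We make three contributions. First, we obtain the limit stated in the abstract without solving the denoising problem. We prove that its value is asymptotic to a pure power of the penalty level, and the unknown prefactor then cancels. Second, we prove a sum rule over sample sizes for every order of the wavelets. It shows that matching the order to $\beta_0$, as Wang and Zhu do, cannot improve the constant on average. Third, we find the limit law when $\lambda$ is tuned to the noise level, and with it the best deterministic tuning. The scores need not be Gaussian in any of these results.

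Section 2 gives the assumptions and the first two results. Section 3 treats tuning at the noise level. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Linear scalar-on-image regression model

### 2.1 The image predictor

Let $N=2^J$. We identify images with functions on $[0,1]^2$ that are constant on pixels, and use the $L_2$ inner product. The anisotropic total variation $\|\beta\|_{TV}$ is the sum, over interior pixel edges, of edge length times absolute jump. Under the usual isometry with $\mathbb R^{N\times N}$, this is the discrete quantity $\|\nabla\beta\|_1$.

Let $\phi_1,\dots,\phi_{N^2}$ be the orthonormal Haar basis, with $\phi_1\equiv1$. Each dyadic square of side $2^{-j}$, $j<J$, carries three wavelets of level $j$. In *raster order*, the squares of level $j$ are numbered $p=0,\dots,4^j-1$ row by row, and square $p$ carries the indices $4^j+3p+1$, $4^j+3p+2$ and $4^j+3p+3$. The predictor is
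$$X=\sum_{l\le N^2}\rho_l^{1/2}\xi_l\phi_l .$$

### 2.2 Estimation

We observe $n$ independent copies of $(X,Y)$, and $\hat\beta$ is any solution of (2). If (2) is infeasible we set $\hat\beta=0$. The proofs show that this event has vanishing probability. Write
$$R=\|\hat\beta-\beta_0\|_{X,2}^2,\qquad \hat\tau=(1+R/\sigma^2)^{1/2},\qquad R_0=\min_{c\in\mathbb R}\|\beta_0-c\|_{X,2}^2 .$$
Thus $R$ is the excess risk, $\sigma\hat\tau$ is the root mean squared prediction error, and $R_0$ is the excess risk of the best constant image.

### 2.3 The limiting error

Limits are taken as $n\to\infty$. The resolution, the covariance and $\beta_0$ may depend on $n$. We use the following assumptions.

**A1** The $\xi_l$ are i.i.d. sub-Gaussian with mean zero and unit variance. The error $\varepsilon$ is independent of $X$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$. Both laws are fixed.

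**A2** The wavelets are listed in any order, and $c_1l^{-2q}\le\rho_l\le c_2l^{-2q}$ for fixed $q,c_1,c_2>0$.

**A2′** The wavelets are listed in raster order, and $\rho_l=l^{-2q}$ for a fixed $q>0$.

**A3** $N^2/n\to\infty$ and $\|\beta_0\|_{TV}=o(n^{q+1/2})$.

Assumption A2′ is a special case of A2. Exact power laws are also used in the simulations of Wang and Zhu, who do not specify an order. No sparsity of $\nabla\beta_0$ is needed.

**Theorem 2.1.** *Suppose that A1, A2 and A3 hold and $\lambda/(\sigma\sqrt n)\to\kappa\in[0,\infty)$.*

*(i) Let $\kappa<1$. There are a constant $C=C(q,c_1,c_2,\kappa)$ and numbers $\tau_m$, for integers $C\le m\le N^2/C$, such that $\hat\tau-\tau_n\to0$ in probability. These numbers depend only on $m$, $\kappa$ and the covariance of $X$. They satisfy $\kappa+1/C\le1/\tau_m\le1-1/C$ and*
$$\left|\sum_{m=n_1}^{n_2}\frac1m\,\frac{\tau_m^2-1}{1-\kappa\tau_m}-2q\log\frac{n_2}{n_1}\right|\le C\qquad(C\le n_1\le n_2\le N^2/C).\tag{4}$$

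*(ii) If $\kappa=1$, or if $\kappa>1$ and $\liminf R_0>\sigma^2(\kappa^2-1)$, then $\hat\tau\to\kappa$ in probability.*

**Theorem 2.2.** *Suppose that A1, A2′ and A3 hold and $\lambda/(\sigma\sqrt n)\to\kappa\in[0,1]$. Then, in probability,*
$$\hat\tau\to\tau(q,\kappa):=(1+2q+q^2\kappa^2)^{1/2}-q\kappa.\tag{5}$$
*In particular, $R\to2q\sigma^2$ when $\lambda=0$.*

**Remark 2.1.** The term $C\sigma$ in (3) cannot be removed for any $\kappa\ne1$, even for very sparse gradients. To see this, list a finest-level wavelet as $\phi_2$ and let $\beta_0$ be a large fixed multiple of it. Its gradient has at most 12 nonzero entries, and Theorem 2.1 keeps $R$ away from zero.

**Remark 2.2.** The limit (5) is the positive root of $\tau^2-1=2q(1-\kappa\tau)$. The ratio in (4) increases with $\tau_m$. Hence no order of the wavelets keeps $\tau_m$ a fixed amount below $\tau(q,\kappa)$ throughout a range with $n_2/n_1$ large.

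**Remark 2.3.** The limit does not depend on $\beta_0$. For $q>1/2$, the value $2q\sigma^2$ exceeds the value of Mallinar et al. (2022) for $L_2$ interpolation by exactly $\sigma^2$. This is so even for the piecewise constant images that TV is designed for.

## 3 Tuning at the noise level

Suppose now that $\sigma$ is known, so that one can take $\kappa=1$. We need one more assumption.

**B1** $\|\beta_0\|_{TV}=O(1)$, $\liminf R_0>0$, and $\nu^2:=\operatorname{Var}(\varepsilon^2/\sigma^2)>0$.

Under A2′, the conditions on $\beta_0$ hold for any fixed nonconstant image viewed at growing resolution. Gaussian noise has $\nu^2=2$.

**Theorem 3.1.** *Suppose that A1, A2′, A3 and B1 hold. Let $\lambda$ be deterministic, and put $a_n=(\lambda^2-n\sigma^2)/(\sigma^2\sqrt n)$. If $a_n\to a\in\mathbb R$, then*
$$\frac{\sqrt n\,R}{\sigma^2}\ \xrightarrow{d}\ (a-\nu Z)_++\frac q{q+1}(\nu Z-a)_+,\qquad Z\sim N(0,1).\tag{6}$$
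*If $|a_n|\to\infty$, then $\sqrt nR\to\infty$ in probability. Consequently, every deterministic sequence $\lambda$ satisfies*
$$\liminf_{n\to\infty}\sqrt n\,\mathbb ER\ \ge\ \sigma^2\nu\,\frac{2q+1}{q+1}\,\frac{e^{-z_q^2/2}}{\sqrt{2\pi}},\tag{7}$$
*where $z_q$ is the $q/(2q+1)$ quantile of $Z$. The right side is the mean of the limit law of $\sqrt nR$ when $a=\nu z_q$.*

**Remark 3.1.** In this setting, deterministic tuning can reduce $\|\hat\beta-\beta_0\|_{X,2}$ to order $\sigma n^{-1/4}$ and no further. The obstruction is the fluctuation of $\sum_i\varepsilon_i^2$, which plays a similar role in residual-based stopping of spectral methods (Blanchard et al. 2018).

**Remark 3.2.** Since $z_q<0$, the best $\lambda$ lies below $\sigma\sqrt n$. It makes $\beta_0$ feasible with limiting probability $q/(2q+1)<1/2$. The argument for (3), in contrast, chooses $\lambda$ so that $\beta_0$ is feasible with high probability.

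## 4 Conclusion

We have found the constant in the noise term of (3), and the best rate that deterministic tuning of (2) can reach. Under A2′ and for $\kappa\le1$, the constant depends only on the decay exponent and the residual level.

Several questions remain. For general orders and $\kappa<1$ we prove the sum rule, but do not decide when $\tau_n$ converges. We give no rate of convergence in (5). The lower bound (7) concerns deterministic residual budgets, and does not apply to a data-driven $\lambda$ or to a penalized estimator with a prescribed penalty. Exponential family responses are not covered.

## References

1. Adamczak R, Lecué G, Shang Z, Strzelecka M. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. 2026; arXiv:2610.24350.
2. Barzilai D, Shamir O. Benign overfitting for general norms and distributions. 2026; arXiv:2609.33675.
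3. Blanchard G, Hoffmann M, Reiß M. Early stopping for statistical inverse problems via truncated SVD estimation. Electron J Stat. 2018; 12.
4. Boucheron S, Lugosi G, Massart P. Concentration inequalities using the entropy method. Ann Probab. 2003; 31.
5. Celentano M, Montanari A, Wei Y. The Lasso with general Gaussian designs with applications to hypothesis testing. Ann Statist. 2023; 51.
6. Cheng C, Montanari A. Dimension free ridge regression. Ann Statist. 2024; 52.
7. Cohen A, DeVore R, Petrushev P, Xu H. Nonlinear approximation and the space $BV(\mathbb R^2)$. Amer J Math. 1999; 121.
8. Koehler F, Zhou L, Sutherland DJ, Srebro N. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. NeurIPS. 2021.
9. Mallinar N, Simon JB, Abedsoltan A, Pandit P, Belkin M, Nakkiran P. Benign, tempered, or catastrophic: a taxonomy of overfitting. NeurIPS. 2022.
10. Needell D, Ward R. Stable image reconstruction using total variation minimization. SIAM J Imaging Sci. 2013; 6.
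11. Oymak S, Tropp JA. Universality laws for randomized dimension reduction, with applications. Inf Inference. 2018; 7.
12. Thrampoulidis C, Oymak S, Hassibi B. Regularized linear regression: a precise analysis of the estimation error. COLT. 2015. See also arXiv:1408.4837.
13. Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.
14. Wang G, Donhauser K, Yang F. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. AISTATS. 2022.
15. Wang X, Zhu H. Generalized scalar-on-image regression models via total variation. J Amer Statist Assoc. 2017; 112:1156–1168.
16. Wang Y, Sonthalia R, Hu W. Near-interpolators: rapid norm growth and the trade-off between interpolation and generalization. 2024; arXiv:2403.07264.
17. Yukich JE. Probability Theory of Classical Euclidean Optimization Problems. Springer; 1998.

## 5 Appendix

By scaling we take $\sigma=1$. The constants $c,C$ may change from line to line, but never depend on $n$ or $N$. We write $|\cdot|$ for the Euclidean norm, and "w.h.p." for "with probability tending to one".

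### 5.1 Notation and known results

Represent an image $\beta$ by the vector $b=(\rho_l^{1/2}\langle\beta,\phi_l\rangle)_l$. Then $|b|=\|\beta\|_{X,2}$, and we put $\|b\|_*=\|\beta\|_{TV}$. Let $b_0$ and $\hat b$ represent $\beta_0$ and $\hat\beta-\beta_0$. Let $\Xi=(\xi_{il})$, and from now on let $\varepsilon$ denote the vector of errors. Then $R=|\hat b|^2$, and $\hat b$ minimizes $\|b+b_0\|_*$ over the convex set $\{b:|\varepsilon-\Xi b|\le\lambda\}$. We call the points of this set feasible.

Let $g$ be standard normal in $\mathbb R^{N^2}$, and define
$$K(r,V)=\{b:|b|\le r,\ \|b\|_*\le V\},\qquad w(T)=\mathbb E\sup_{b\in T}|\langle g,b\rangle|,$$
$$d(t)=\max_{|b|\le1}\{\langle g,b\rangle-t\|b\|_*\},\qquad h(t)=\mathbb E\,d(t).$$
Both $d$ and $h$ are nonnegative, convex and nonincreasing. Since $d(t)$ is 1-Lipschitz in $g$, we have $\operatorname{Var}d(t)\le1$. Homogeneity and Lagrange duality give, for $r,V>0$,
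$$\langle g,b\rangle\le|b|\,d(t)+t\|b\|_*,\qquad\max_{K(r,V)}\langle g,b\rangle=\inf_{t\ge0}\{rd(t)+tV\}.\tag{8}$$

We use the following published results.

**(F1)** Every Haar function has $\|\phi_l\|_{TV}\le8$. The $k$th largest of the numbers $|\langle\beta,\phi_l\rangle|$, $l\ge2$, is at most $C\|\beta\|_{TV}/k$ (Cohen et al. 1999; Needell and Ward 2013). The first bound gives $\|b\|_*\le C\sum_l l^q|b_l|$ under A2.

**(F2)** If $A$ has $n$ independent isotropic sub-Gaussian rows, then $\mathbb E\sup_T\big||Ab|-\sqrt n|b|\big|\le Cw(T)$. For a large constant $L$, the first $Ln$ columns of $\Xi$ form a matrix whose $n$ singular values all exceed $\sqrt n$ w.h.p. Every bounded set $T$ has an $\eta$-net of size at most $\exp\{Cw(T)^2/\eta^2\}$. See Vershynin (2018, Theorems 9.1.1, 4.6.1 and 7.4.1).

**(F3)** For compact $T$, put $M(A,T)=n^{-1/2}\min_T|\varepsilon-Ab|$. Let $G\in\mathbb R^{n\times N^2}$, $z\in\mathbb R^n$ and $g$ be standard normal, independent of each other and of $\varepsilon$. Put
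$$M^\circ(T)=n^{-1/2}\min_{b\in T}\Big(\big|\varepsilon+|b|z\big|-\langle g,b\rangle\Big)_+ .$$
Then $P\{M(G,T)<x\}\le2P\{M^\circ(T)\le x\}$. If $T$ is convex, then also $P\{M(G,T)>x\}\le2P\{M^\circ(T)\ge x\}$. This is the convex Gaussian min-max theorem (Thrampoulidis et al. 2015), applied given $\varepsilon$ with the unit ball as dual set.

**(F4)** Let $S$ be a function of independent observations, and let $S^{(i)}$ be its value after the $i$th is resampled. If $\sum_i\mathbb E\{(S^{(i)}-S)_+^2\mid\text{data}\}\le v$ almost surely, then $\operatorname{Var}S\le v$ and $P(S<\mathbb ES-x)\le e^{-x^2/(4v)}$ (Boucheron et al. 2003).

When using (F3), note that $|\varepsilon+rz|/\sqrt n\to(1+r^2)^{1/2}$ in probability, uniformly for bounded $r$.

### 5.2 Proof of Theorem 2.1

The proof uses Lemmas 5.1 and 5.2, which follow it. Steps 1 to 4 treat $\kappa<1$.

**Step 1: definition of $\tau_m$.** For $C\le m\le N^2/C$, let
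$$V_m=\max\left\{\frac{\{m-h(t)^2\}^{1/2}-\kappa\sqrt m}{t}:\ t>0,\ h(t)^2\le m\right\}.\tag{9}$$
By Lemma 5.1(ii), every admissible $t$ is at least $cm^{-q}$. By the same lemma, a large multiple of $m^{-q}$ has $h(t)^2\le(1-\kappa^2)m/2$. Hence the maximum is attained at some $t_m$, and $V_m\ge cm^{q+1/2}$. Since $t_mV_m\le\sqrt m$, we obtain
$$t_m\asymp m^{-q},\qquad V_m\asymp m^{q+1/2},\qquad h(t_m)^2\ge cm.$$
Define $\tau_m=\{1-h(t_m)^2/m\}^{-1/2}$ and $r_m=(\tau_m^2-1)^{1/2}$. Then
$$h(t_m)=\sqrt m\,r_m/\tau_m,\qquad t_mV_m=\sqrt m\,(1/\tau_m-\kappa).\tag{10}$$
The stated bounds on $\tau_m$ follow.

The function $h$ is locally Lipschitz. For $t$ near $t_m$, expanding the square root in (9) gives
$$tV_m\ge t_mV_m-r_m\{h(t)-h(t_m)\}-O((t-t_m)^2).$$
So $t_m$ minimizes the convex function $r_mh(t)+tV_m$. By (10),
$$\min_{t\ge0}\{r_mh(t)+tV_m\}=r_mh(t_m)+t_mV_m=\sqrt m\,(\tau_m-\kappa).\tag{11}$$

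**Step 2: the sum rule.** Let $f_t(x)=\log[\{x-h(t)^2\}^{1/2}-\kappa\sqrt x]$ and $\Psi_m=(\tau_m^2-1)/(1-\kappa\tau_m)$. Then
$$f_{t_m}'(m)=\frac{\tau_m(\tau_m-\kappa)}{2m(1-\kappa\tau_m)}=\frac{1+\Psi_m}{2m}.$$
For $t\in\{t_m,t_{m+1}\}$ and $x\in[m,m+1]$, the argument of the logarithm is at least $c\sqrt m$, so $f_t''(x)=O(m^{-2})$. Using $t_m$ as a competitor for $V_{m+1}$, and $t_{m+1}$ as one for $V_m$, yields
$$\frac{1+\Psi_m}{2m}-\frac C{m^2}\le\log\frac{V_{m+1}}{V_m}\le\frac{1+\Psi_{m+1}}{2(m+1)}+\frac C{m^2}.$$
The $\Psi_m$ are bounded, and $\log V_m=(q+\frac12)\log m+O(1)$. Summing over $m$ proves (4).

**Step 3: localization.** It suffices to work along subsequences on which $r_n\to r_*$, $\tau_n\to\tau_*$, $n^qt_n\to t_*$ and $n^{-q-1/2}V_n\to v_*$. We will show two statements.

**(a)** For each $\eta>0$, w.h.p. the set $K(r_*+\eta,(v_*+\eta)n^{q+1/2})$ contains a feasible point.

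**(b)** For each small $\zeta>0$ there is $\eta>0$ such that w.h.p. no feasible point has both $\|b\|_*\le(v_*+\eta)n^{q+1/2}$ and $|b|\in I_\zeta:=[0,r_*-\zeta]\cup\{r_*+\zeta\}$.

These imply $|\hat b|\to r_*$ in probability, which is part (i). Indeed, take $\eta<\zeta$ from (b), and take $\tilde b$ from (a) applied with $\eta/2$. Optimality gives $\|\hat b\|_*\le\|\tilde b\|_*+2\|b_0\|_*$. By A3, the segment from $\tilde b$ to $\hat b$ then satisfies the seminorm bound in (b), and all its points are feasible. Its Euclidean norms therefore avoid $I_\zeta$. Since $|\tilde b|<r_*+\zeta$, we conclude that $\big||\hat b|-r_*\big|<\zeta$.

**Step 4: proof of (a) and (b).** Let $T$ be the set defined by the two conditions in (b). By (8) with $t=t_n$, and by (10),
$$M^\circ(T)\ge\min_{r\in I_\zeta}\{(1+r^2)^{1/2}-rr_*/\tau_*-t_*v_*\}-t_*\eta-o_P(1).$$
On $[0,\infty)$, the expression in braces has its unique minimum at $r_*$, where it equals $1/\tau_*-t_*v_*=\kappa$. For small $\eta$, therefore, $M^\circ(T)$ exceeds $\kappa$ by a fixed amount w.h.p. By (F3) and Lemma 5.2, so does $M(\Xi,T)$. This proves (b).

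Now let $T=K(r_n,V_n)$. Lemma 5.1(iii) and (11) give $\max_T\langle g,b\rangle\ge\sqrt n\{\tau_*-\kappa-o_P(1)\}$. Thus $M^\circ(T)\le\kappa+o_P(1)$. By (F3) and Lemma 5.2, some $b\in T$ has a residual $e=\varepsilon-\Xi b$ with $|e|\le\lambda+o_P(\sqrt n)$.

If $|e|>\lambda$, we correct this point. By (F2), there is $b'$ supported on the first $Ln$ coordinates with $\Xi b'=(1-\lambda/|e|)e$ and $|b'|=o_P(1)$. By (F1), $\|b'\|_*=o_P(n^{q+1/2})$. The point $b+b'$ is feasible, which proves (a).

**Step 5: $\kappa\ge1$.** For later use we also allow $\kappa=\infty$. Apply the correction of Step 4 to $b=0$. It gives a feasible $\tilde b$ with $|\tilde b|=o_P(1)$ and $\|\tilde b\|_*=o_P(n^{q+1/2})$. By optimality and A3, there is a deterministic $v_n\to0$ such that $\tilde b$ and $\hat b$ both have seminorm at most $v_nn^{q+1/2}$ w.h.p.

Apply (F2) to the matrix $[\varepsilon,\Xi]$, and use Lemma 5.1(ii). For every fixed $r$,
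$$|\varepsilon-\Xi b|/\sqrt n=(1+|b|^2)^{1/2}+o_P(1)\quad\text{uniformly on }K(r,v_nn^{q+1/2}).\tag{12}$$
For finite $\kappa$, applying (12) along the segment from $\tilde b$ to $\hat b$ gives $\hat\tau\le\kappa+o_P(1)$. This settles $\kappa=1$.

If $\hat\beta$ is constant, then $R\ge R_0$. Otherwise the constraint in (2) is active, since a slightly smaller multiple of $\hat\beta$ has smaller total variation. Under the hypothesis of (ii) for $\kappa>1$, the upper bound excludes a constant $\hat\beta$ w.h.p., and (12) gives $\hat\tau\to\kappa$.

Without that hypothesis, the same two cases give
$$R\ge\min(R_0,\kappa^2-1,1)-o_P(1)\qquad(1<\kappa\le\infty).\tag{13}$$
This completes the proof. ∎

**Lemma 5.1.** *Assume A2.*

*(i) For $m\ge1$, $\theta>0$ and all vectors $y,b$,*
$$|\langle y,b\rangle|\le|b|\Big\{\sum_l\big(|y_l|-\theta(l/m)^{q/2}\big)_+^2\Big\}^{1/2}+C\theta\big(\sqrt m\,|b|+m^{-q}\|b\|_*\big).\tag{14}$$

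*(ii) We have $\mathbb Ed(t)^2\le C(1+t^{-1/q})$ for $t>0$, and $h(t)^2\ge ct^{-1/q}$ for $N^{-2q}\le t\le1$. For fixed $r$ and $m\to\infty$, the width $w(K(r,vm^{q+1/2}))$ is $O(\sqrt m)$ if $v$ is bounded, and $o(\sqrt m)$ if $v\to0$.*

*(iii) If $m\to\infty$ while $r$ and $V/m^{q+1/2}$ stay in a compact subset of $(0,\infty)$, then*
$$\max_{K(r,V)}\langle g,b\rangle\ge\inf_{t\ge0}\{rh(t)+tV\}-o_P(\sqrt m).$$

**Proof.** (i) Consider the block $2^km<l\le2^{k+1}m$, where $k\ge0$. Apply Cauchy–Schwarz to the $\lfloor m4^{-kq}\rfloor$ indices with the largest Haar coefficients, and apply (F1) to the others. The resulting harmonic sum is at most $1+\log(2^{k+1}4^{kq})$. Hence
$$\sum_{\text{block}}|b_l|\le2^{-kq}\{\sqrt m\,|b|+C(k+1)m^{-q}\|b\|_*\}.$$
Multiply by $2^{(k+1)q/2}$, sum over $k$, and use Cauchy–Schwarz for $l\le m$. This gives
$$\sum_l(l/m)^{q/2}|b_l|\le C(\sqrt m\,|b|+m^{-q}\|b\|_*).$$
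Splitting $|y_l|$ at the threshold $\theta(l/m)^{q/2}$ proves (14).

(ii) Take $y=g$ and $\theta=1$. The sum in braces has mean at most $C\sum_le^{-c(l/m)^q}\le Cm$. Thus $\mathbb Ed(Cm^{-q})^2\le Cm$ for all $m\ge1$, which is the upper bound.

By (F1), $d(t)\ge\{\sum_l(|g_l|-Ctl^q)_+^2\}^{1/2}$. For $l\le t^{-1/q}$, each positive part has mean at least $c$. Jensen's inequality gives the lower bound. The width bounds follow from (8) with $t=m^{-q}v^{-1/2}$.

(iii) By (ii), the infimum is at most $rB\sqrt m$ for a constant $B$. Fix $\eta>0$. For each integer $1\le j\le B/\eta$ with $h(0)\ge j\eta\sqrt m$, let $s_j$ be the largest $t$ with $h(t)\ge j\eta\sqrt m$. It is finite for large $m$. At these boundedly many points, $d(s_j)=h(s_j)+O_P(1)$. Monotonicity of $d$ then gives, simultaneously for all $t$,
$$d(t)\ge\min\{h(t),B\sqrt m\}-\eta\sqrt m-O_P(1).$$
Insert this in (8) and let $\eta\to0$. ∎

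The next lemma removes Gaussianity. Separating the large coordinates and applying Lindeberg's method to a soft minimum is the approach of Oymak and Tropp (2018). Their error terms grow with the ambient dimension, whereas (14) lets us take $N$ arbitrarily large.

**Lemma 5.2.** *Assume A1 and A2, and let $N^2/n\to\infty$. Fix $r,v>0$, and let $T=T_n\subset K(r,vn^{q+1/2})$ be nonempty, compact and deterministic. Then $M(\Xi,T)-M(G,T)\to0$ in probability.*

**Proof.** Fix $\eta\in(0,1)$. In this proof $C$ does not depend on $\eta$, while $C'$ may.

*Discretization.* Call the first $Ln$ coordinates the head and the others the tail. Apply (14) with $m=n$ and $y_l=g_l1\{l>Ln\}$, choosing first $\theta$ small and then $L$ large. This makes the width of the set of tails of $T$ at most $\eta^2\sqrt n$. By (F2), that set has an $\eta$-net of size at most $e^{C\eta n}$.

Replace the tail of each $b\in T$ by a nearest net point, and round each head coordinate toward zero to a multiple of $\eta/(L\sqrt n)$. We obtain a finite set $T'$ of vectors of norm at most $2r$. The set of rounding errors has radius at most $2\eta$ and width at most $C\eta\sqrt n$. By (F2),
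$$\mathbb E|M(A,T)-M(A,T')|\le C\eta\qquad(A=\Xi,G).\tag{15}$$

A ball of radius $r$ in $\mathbb R^k$ contains at most $\{C(1+r/(\delta\sqrt k))\}^k$ points of $\delta\mathbb Z^k$. Hence $|T'|\le e^{C'n}$.

Call a head coordinate large if it exceeds $B/\sqrt n$ in absolute value. There are at most $k=\lceil r^2n/B^2\rceil$ of them. Their positions and values can be chosen in at most $\binom{Ln}k\{C(1+LB/\eta)\}^k$ ways. For a large constant $B$ and large $n$, this is at most $e^{\eta n}$.

Group the points of $T'$ by their tail and their large coordinates. There are at most $e^{C\eta n}$ classes. Within a class, every point has the form $u+b'$ with $u$ fixed. The vector $b'$ is supported on the set $\Lambda$ of head indices outside the support of $u$, and $\|b'\|_\infty\le B/\sqrt n$.

*Concentration.* For one class, let $S_A=\min_b\sum_ie_i(b)^2$, where $e(b)=\varepsilon-Ab$. Resampling observation $i$ increases $S_A$ by at most the new squared residual at the old minimizer. That residual has bounded conditional fourth moment, so (F4) applies with variance bound $Cn$.

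Let $\mu_A$ be the least value of $\mathbb ES_A/n$ over the classes. Use a union bound for the lower tail, and Chebyshev's inequality for a class attaining $\mu_A$. Then w.h.p.
$$|M(A,T')^2-\mu_A|\le C\sqrt\eta.\tag{16}$$

*Comparison of means.* We show that $\mathbb ES_\Xi-\mathbb ES_G=o(n)$ uniformly over classes. Put $\alpha=n^{1/6}$ and
$$\tilde S=-\alpha^{-1}\log\sum_{b\in\text{class}}\exp\Big\{-\alpha\sum_ie_i(b)^2\Big\}.$$
Then $|\tilde S-S_A|\le C'n^{5/6}$. Write $[\,\cdot\,]$ for the average over the class with weights proportional to the summands. For $l\in\Lambda$, differentiation gives
$$\left|\partial^3\tilde S/\partial A_{il}^3\right|\le C\alpha^2(B/\sqrt n)^3\,\big[1+|e_i|^3\big].$$
Let $[\,\cdot\,]_i$ be the same average with observation $i$ omitted from the weights. As functions of $|e_i|$, the quantity $|e_i|^3$ increases and $e^{-\alpha e_i^2}$ decreases. Chebyshev's association inequality therefore gives $[|e_i|^3]\le[|e_i|^3]_i$. The latter weights are independent of observation $i$, and each residual has bounded moments of every fixed order.

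Replace the entries of the columns in $\Lambda$ by Gaussian ones, one at a time. The first two moments match, so by Taylor's formula each replacement changes $\mathbb E\tilde S$ by at most $C'\alpha^2n^{-3/2}$. There are at most $Ln^2$ replacements, for a total change of at most $C'n^{5/6}$.

The residual is now $y-Gb'$, where $y=\varepsilon-\Xi u$ is independent of the columns in $\Lambda$. By rotation invariance, we may replace $y$ by $|y|$ times a fixed unit vector. The minimal residual norm is then 1-Lipschitz in $|y|$, and its second moment is $O(n)$. Moreover,
$$\mathbb E\big\{|y|-\sqrt n(1+|u|^2)^{1/2}\big\}^2\le C,$$
and the same holds for $y=\varepsilon-Gu$. Cauchy–Schwarz completes the comparison.

Thus $\mu_\Xi-\mu_G\to0$. Combine this with (15) and (16), and let $\eta\to0$. ∎

### 5.3 Proof of Theorem 2.2

The case $\kappa=1$ is in Theorem 2.1(ii). For $\kappa<1$, take a subsequence as in Step 3. By Lemma 5.3 below, $h(sn^{-q})/\sqrt n\to\sqrt D\,s^{-1/(2q)}$ for each $s>0$. The same lemma and (10) give $\sqrt D\,t_*^{-1/(2q)}=r_*/\tau_*$.

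Passing to the limit in (11) shows that $t_*$ minimizes $r_*\sqrt D\,s^{-1/(2q)}+sv_*$ over $s>0$. The first-order condition is
$$t_*v_*=\frac{r_*^2}{2q\tau_*}.$$
By (10), the left side equals $1/\tau_*-\kappa$. Hence $\tau_*^2-1=2q(1-\kappa\tau_*)$. Every subsequential limit of $\tau_n$ is therefore $\tau(q,\kappa)$, and Theorem 2.1(i) gives (5). ∎

**Lemma 5.3.** *Under A2′, there is $D=D(q)\in(0,\infty)$ such that $t^{1/q}h(t)^2\to D$ whenever $t\to0$ and $N^2t^{1/q}\to\infty$.*

**Proof.** We bracket the problem between free and zero boundary conditions, as is done for subadditive Euclidean functionals (Yukich 1998). Dyadic scaling alone would leave a factor periodic in $\log t$. The raster order averages this factor over exactly one period.

Since $\operatorname{Var}d(t)\le1$, it suffices to study
$$\delta(t):=\mathbb Ed(t)^2=\mathbb E\max_b\{2\langle g,b\rangle-|b|^2-2t\|b\|_*\}.$$

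*A model with constant weights on each level.* Give a wavelet $I$ of level $j$ the weight $a_I=4^{-qj}$. For a mean-zero image with Haar coefficients $\gamma_I$, put
$$H_t(\beta)=\sum_I(2a_Ig_I\gamma_I-a_I^2\gamma_I^2)-2t\|\beta\|_{TV}.$$
Let $F_J(t)$ be the expected maximum of $H_t$ at resolution $2^J$. Define $F_J^0(t)$ in the same way, but with the total variation of the extension of $\beta$ by zero to the plane.

These functions are convex in $t$ and increase with $J$, to limits $F$ and $F^0$. The squared weights satisfy A2, so Lemma 5.1(ii) gives
$$0\le F^0(t)\le F(t)\le C(1+t^{-1/q}).$$
The limits are thus continuous, and the convergence is locally uniform.

In two dimensions, $L_2$-normalized dilation preserves total variation. Multiplying all weights by $c$ has the same effect as replacing $t$ by $t/c$. Placing a maximizer in each of the four quadrants therefore gives
$$F^0(4^{-q}t)\ge4F^0(t).\tag{17}$$

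*The boundary condition is negligible.* We claim that
$$F(t)-F^0(t)=o(t^{-1/q})\qquad(t\to0).\tag{18}$$
Fix an even $k\ge4$ and let $J>k$. Let $\beta$ maximize $H_t$. Optimality along the ray through $\beta$ gives $H_t(\beta)=\sum a_I^2\gamma_I^2$. Also, $H_{t/2}(\beta)=H_t(\beta)+t\|\beta\|_{TV}$. For $t\le1$, both $\sum a_I^2\gamma_I^2$ and $t\|\beta\|_{TV}$ therefore have mean at most $Ct^{-1/q}$.

Remove the levels below $k$ from $\beta$, and call the result $\beta'$. By (F1), $\|\beta-\beta'\|_{TV}\le C_k(\sum a_I^2\gamma_I^2)^{1/2}$. Hence the expected objective falls by at most $4^k+C_kt^{1-1/(2q)}=o(t^{-1/q})$. Also, $t\,\mathbb E\|\beta'\|_{TV}\le Ct^{-1/q}$ for small $t$.

The image $\beta'$ has mean zero on each square $Q$ of level $k$. The trace and Poincaré inequalities bound the integral of $|\beta'|$ along the inner side of $\partial Q$ by $C$ times the variation of $\beta'$ inside $Q$.

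Arrange the squares of level $k$ in concentric layers, counted from the boundary. Among the first $2^{k/2}$ layers, choose one whose squares contain at most a fraction $2^{-k/2}$ of the variation of $\beta'$. Set $\beta'$ to zero on all layers outside the chosen one. The jump to zero costs at most $C2^{-k/2}\|\beta'\|_{TV}$, and the result is a competitor for $F_J^0$.

Each discarded square contributed at most its own local maximum to the objective. This maximum is nonnegative and has mean at most $F(4^{qk}t)\le C(1+4^{-k}t^{-1/q})$. The first $2^{k/2}$ layers contain at most $4\cdot2^{3k/2}$ squares. Altogether,
$$F_J(t)-F_J^0(t)\le\{C2^{-k/2}+o(1)\}\,t^{-1/q}$$
as $t\to0$, uniformly in $J>k$. Since $k$ is arbitrary, (18) follows.

*Averaging over one period.* Define
$$\bar F^0(x)=x\int_0^1F^0\big(\{x(1+3y)\}^q\big)\,dy=\frac13\int_x^{4x}F^0(s^q)\,ds,$$
and define $\bar F$ likewise. The derivative of $\bar F^0$ is $\{4F^0(4^qx^q)-F^0(x^q)\}/3$, which is nonpositive by (17). Also, $\bar F^0$ is bounded on $(0,1]$. It therefore has a finite limit $D$ as $x\downarrow0$. By (18), $\bar F$ has the same limit.

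*Return to raster order.* Fix $x_0>0$, and choose $k$ so that $x:=4^kt^{1/q}\in[x_0,4x_0)$. Then $k\to\infty$ and $J-k\to\infty$.

Let $Q$ be a square of level $k$ in the row beginning at height $y\in\{0,2^{-k},\dots,1-2^{-k}\}$. A wavelet of level $j\ge k$ inside $Q$ has an index $l$ with
$$1+3y\le l/4^j\le1+3y+3\cdot2^{-k}.$$
Put $c_Q=\{4^k(1+3y)\}^{-q}$ and $\mu=(1+3\cdot2^{-k})^q$. Then $\rho_l^{1/2}$ lies between $\mu^{-1}c_Q4^{-q(j-k)}$ and $c_Q4^{-q(j-k)}$.

Regard the weights in the linear and quadratic terms of the objective as separate variables. The expected maximum is convex and even in each linear weight, and so increases with it. It decreases with each quadratic weight. Replacing the weights by their bounds and rescaling $\beta$ gives
$$\mu^{-2}\sum_QF^0_{J-k}(\mu t/c_Q)\le\delta(t)\le4^k+\mu^2\sum_QF(t/c_Q).$$
For the lower bound we added the local maximizers, each extended by zero. For the upper bound we dropped the jumps between squares, and bounded each of the $4^k$ coarse terms by $g_l^2$.

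Now $t/c_Q=\{x(1+3y)\}^q$ and $t^{1/q}=x4^{-k}$. After multiplication by $t^{1/q}$, both sums are Riemann sums, so
$$\bar F^0(x)-o(1)\le t^{1/q}\delta(t)\le x+\bar F(x)+o(1).$$
Letting $x_0\downarrow0$ proves convergence to $D$. Lemma 5.1(ii) gives $D>0$. ∎

### 5.4 Proof of Theorem 3.1

First suppose that $\lambda/\sqrt n\to1$, and put $\Delta=(\lambda^2-|\varepsilon|^2)/n$. We show that
$$R=\{1+o_P(1)\}\left\{\Delta_++\frac q{q+1}(-\Delta)_+\right\}.\tag{19}$$
By the central limit theorem and $\nu>0$, we have $P(\sqrt n|\Delta|<c)\le Cc+o(1)$ for each $c>0$. We may therefore condition on $\varepsilon$ and treat it as a deterministic sequence with
$$|\varepsilon|^2/n\to1,\qquad\max_i|\varepsilon_i|=o(\sqrt n),\qquad c\sqrt n\le m:=n|\Delta|=o(n).$$

Change variables to $x=|\varepsilon|b/\sqrt m$, so that $R=\{1+o(1)\}|\Delta||\hat x|^2$. By B1, the rescaled $b_0$ has seminorm $O(\sqrt{n/m})=o(m^{q+1/2})$. With $\tilde g=\Xi^T\varepsilon/|\varepsilon|$, the constraint becomes
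$$|\Xi x|^2/|\varepsilon|^2-2\langle\tilde g,x\rangle/\sqrt m\le\operatorname{sign}\Delta.\tag{20}$$

The coordinates of $\tilde g$ are i.i.d., uniformly sub-Gaussian and asymptotically standard normal. We can thus couple them, in independent pairs, with standard normal $g_l$ so that $\mathbb E(\tilde g_l-g_l)^2\to0$.

Apply (14) to $y=\tilde g-g$. For each fixed $\theta$, the sum in braces has mean $o(m)$. To see this, use the coupling for $l\le Lm$ and the sub-Gaussian tails for $l>Lm$, and then let $L\to\infty$. Since $\theta$ is arbitrary, $\langle\tilde g-g,x\rangle=o_P(\sqrt m)$ uniformly on $K(r,vm^{q+1/2})$, for fixed $r$ and $v$.

This set has width $O(\sqrt m)=o(\sqrt n)$. By (F2), the left side of (20) therefore equals
$$|x|^2-2\langle g,x\rangle/\sqrt m+o_P(1)\tag{21}$$
uniformly on it.

**Case $\Delta>0$.** The point $0$ is feasible, so $\|\hat x\|_*=o(m^{q+1/2})$. On bounded sets with seminorm of this size, (21) is $|x|^2+o_P(1)$ by Lemma 5.1(ii). The segment from $0$ to $\hat x$ is feasible, so $|\hat x|\le1+o_P(1)$. Then $R\to0$, and B1 shows that $\hat\beta$ is nonconstant w.h.p. The constraint is thus active, and $|\hat x|^2\to1$.

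**Case $\Delta<0$.** Define $r_*$, $t_*$ and $v_*$ by
$$r_*^2=\frac q{q+1},\qquad\sqrt D\,t_*^{-1/(2q)}=r_*,\qquad t_*v_*=\frac{r_*^2}{2q}=\frac{1-r_*^2}2 .$$
We verify (a) and (b) of Section 5.2, with $m$ in place of $n$.

By (8) and Lemma 5.3, on bounded sets with $\|x\|_*\le(v_*+\eta)m^{q+1/2}$, expression (21) is at least
$$-1+(|x|-r_*)^2-2t_*\eta-o_P(1).$$
This gives (b).

The function $r_*\sqrt D\,s^{-1/(2q)}+sv_*$ is minimized at $s=t_*$, with value $(1+r_*^2)/2$. Its minimum increases strictly when $v_*$ is replaced by $v_*+\eta$. By Lemma 5.3 and convexity, that larger minimum is the limit of
$$\inf_s\{r_*h(sm^{-q})/\sqrt m+s(v_*+\eta)\}.$$
Lemma 5.1(iii) now gives, w.h.p., a point of $K(r_*,(v_*+\eta)m^{q+1/2})$ at which (21) is below $-1$. This is (a).

Step 3 of Section 5.2 yields $|\hat x|^2\to q/(q+1)$, which proves (19).

Since $\sqrt n\Delta=a_n-(|\varepsilon|^2-n)/\sqrt n$, the limit law (6) follows from (19).

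If $|a_n|\to\infty$, pass to a subsequence on which $\lambda/\sqrt n\to\kappa\in[0,\infty]$. Then $\sqrt nR\to\infty$ in probability, by (19) if $\kappa=1$, by Theorem 2.1(i) if $\kappa<1$, and by (13) if $\kappa>1$.

Finally, the mean of the right side of (6) is convex in $a$, with derivative
$$P(\nu Z<a)-\frac q{q+1}P(\nu Z>a).$$
This vanishes at $a=\nu z_q$, where the mean equals
$$\nu\,\frac{2q+1}{q+1}\,\frac{e^{-z_q^2/2}}{\sqrt{2\pi}}.$$
Fatou's lemma, along subsequences on which $a_n$ converges in $[-\infty,\infty]$, gives (7). ∎
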